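# Small Probabilistic Automata Match Every Robust Strategy in Partially-Observed Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $N$-state Markov decision process is to be controlled from imperfect observations, over an effective horizon $H$, by a probabilistic automaton with few states. We show that the number of states required is governed by numerical precision. Suppose that some strategy, with unlimited memory, guarantees a certain performance when its transition probabilities suffer relative errors of size $\eta$. Then an automaton with $(CN\log(2H)/\eta)^{12N}$ states attains that performance to within $\eta$. No mixing, observability or filter stability is assumed. Since small automata always tolerate such errors, memory and robustness are polynomially equivalent in every problem with $N$ fixed, up to a factor polylogarithmic in $H$. A strategy with essentially the same guarantee can be designed in time quasi-polynomial in $\log H$. For unobserved systems no robustness hypothesis is needed: a near-optimal automaton has size, and can be computed in time, polynomial in $\log H$, although deterministic automata may need $\Omega(H)$ states.

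&nbsp;

In a partially-observed Markov decision process (POMDP), an optimal decision-maker (DM) generally needs unbounded memory [20]. Platzman [18] proposed to replace the DM by a probabilistic automaton, to be improved by small linear programs. This approach was later developed as bounded policy iteration [19]. He attributed its apparent success to the way in which a few randomized memory states can imitate many deterministic ones, but did not prove that they can. We ask when such imitation is possible, and how much memory it saves.

The known general bounds do not exhibit this saving. With discount factor $\beta$ and horizon $H=1/(1-\beta)$, discretizing the state distribution [8, 13] gives accuracy $\varepsilon$ with $(H/\varepsilon)^{O(N)}$ points. Windows of recent observations suffice when the filter is stable or the observations are sufficiently informative [5, 11]. Kutay, Eryilmaz and Shroff [12] give information-theoretic lower bounds, and upper bounds for quantizers under a stability condition. In undiscounted problems finite memory is always near-optimal [2], but the optimal performance cannot be approximated by any algorithm [14].

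A necessary condition for small memory has long been known. The behavior of a small Markov chain changes little when its transition probabilities are multiplied by factors close to one [6, 17]. A small automaton therefore cannot exploit very fine numerical features of a model. The limits on finite-memory hypothesis testing found by Hellman and Cover [7] illustrate this.

This paper proves that the condition is also sufficient. Let $V^\eta$ be the best normalized performance that can be guaranteed against relative errors of size $\eta$, and let $V_M$ be the best performance with $M$ memory states. Then

$$V^{\eta}\ \ge\ V_M-NM\eta,\qquad\text{and}\qquad V_M\ \ge\ V^\eta-\eta\quad\text{if } M\ge\Big(\frac{CN\log 2H}{\eta}\Big)^{12N}.$$

The second inequality is our main result. Relative errors leave impossible transitions impossible and rare transitions rare, so they introduce no mixing. For unobserved systems we show that $1/\eta$ need only be polylogarithmic in $H$. To our knowledge, the best previous bounds on memory and on design time for these systems were polynomial in $H$.

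Why should robustness save memory? Label each memory state of a large strategy by its $N$ values, one for each internal state. These are $N$ points on a line. Robustness permits us to stretch the line slightly, so only the leading digits of the distances between the points should matter. The obstacle is that a cluster of points may drift by $1/H$ per step. Rounding would erase this drift, and recording it would require a long counter. We instead hold the cluster near a coarse grid and let it jump at random, as in approximate counting [15]. The resulting errors must then be kept from accumulating. A correction built from Takagi's function [21] allows each jump to be biased against the error accumulated so far.

Section 1 defines the model, and Section 2 states the bounds. The automaton is constructed in Section 3. Section 4 treats unobserved and rarely observed systems. Algorithms are given in Section 5, and the undiscounted case in Section 6. Section 7 shows by examples that the main features of the bound are necessary, and Section 8 concludes.

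## 1. THE MODEL

### The POMDP

We follow the notation of [18]. There are $N$ internal states, $K$ decisions and $L$ observations. If decision $k$ is applied in internal state $i$, the reward is $q_i(k)\in[0,1]$, and with probability $P_{ij}(\ell|k)$ the system moves to $j$ and emits $\ell$. The system is *unobserved* if $L=1$. The discount factor is $\beta\in[0,1)$, and $H=1/(1-\beta)$.

We write $C$ for absolute constants, and $C_N$, $c_N$ for positive constants depending only on $N$. Inequalities between vectors are entrywise.

### The Decision Strategy

A strategy $\phi$ has a finite or countable set of memory states. In memory state $m$, the DM draws an action $a=[k,m_1,\dots,m_L]$ from a distribution $\phi^m$. It applies decision $k$, and moves to $m_\ell$ on observing $\ell$. The strategy is *deterministic* if every $\phi^m$ is a point mass. Taking $m$ to be the string of past observations, we obtain all deterministic history-dependent rules.

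The pairs $(i,m)$ form the *augmented* Markov chain, whose transition matrix and rewards are

$$\bar P_{(i,m)(j,m')}=\sum_a\phi^m_a\sum_{\ell:\,m_\ell=m'}P_{ij}(\ell|k),\qquad \bar q(i,m)=\sum_a\phi^m_a\,q_i(k).\tag{1.1}$$

### The Performance Measure

The normalized value $v=v(\phi)$ is the bounded solution of

$$v=(1-\beta)\bar q+\beta\bar Pv.\tag{1.2}$$

Its entries lie in $[0,1]$. For an initial distribution $\pi$, put

$$V(\pi,\phi)=\sup_m\sum_i\pi_i\,v(i,m),\qquad V^*(\pi)=\sup_\phi V(\pi,\phi).\tag{1.3}$$

It is standard that a deterministic history-dependent rule attains $V^*(\pi)$. The criterion of [18] is $\min_\pi V(\pi,\phi)$, up to normalization. Our main bounds hold for all $\pi$ simultaneously, and so apply to it.

### Robust Performance

Throughout, $0<\eta\le 1/2$. For a bounded function $w$ of the augmented state, define

$$(\bar P_\eta w)(x)=\min\Big\{\sum_y p(y)w(y)\ :\ \sum_yp(y)=1,\ \ |p(y)-\bar P_{xy}|\le\eta\bar P_{xy}\text{ for all }y\Big\}.\tag{1.4}$$

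As in robust dynamic programming [9, 16], the *robust value* $v^\eta(\phi)$ is the bounded solution of

$$v^\eta=(1-\beta)\bar q+\beta\bar P_\eta v^\eta .\tag{1.5}$$

Set $V^\eta(\pi)=\sup_{\phi,m}\sum_i\pi_iv^\eta(i,m)$.

For a deterministic history-dependent rule, (1.4) lets an adversary change each $P_{ij}(\ell|k)$ by a fraction at most $\eta$ at every step. For a randomized strategy, the DM's own probabilities are subject to error as well.

The maps in (1.2) and (1.5) are monotone contractions. Hence, for bounded $w$ and a scalar $\varepsilon$,

$$w\le(1-\beta)(\bar q+\varepsilon)+\beta\bar Pw\quad\text{implies}\quad v\ge w-\varepsilon,\tag{1.6}$$

and likewise with $\bar P_\eta$ and $v^\eta$.

## 2. PERFORMANCE BOUNDS

### Small Strategies Are Robust

The following is a form of the entrywise perturbation bounds in [6, 17]. We include its short proof.

**Theorem 1.** If $\phi$ has $M$ memory states, then $v^\eta(\phi)\ge v(\phi)-NM\eta$.

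*Proof.* The minimizing rows in (1.5) form a stochastic matrix whose discounted value is $v^\eta$. We pass from $\bar P$ to this matrix one row at a time.

Regard the chain as stopping with probability $1-\beta$ at each step, and paying $\bar q$ where it stops. Suppose that row $x$ is being changed. For $y\ne x$, let $b_y$ be the probability of stopping before reaching $x$ from $y$, and let $a_y\le b_y$ be the expected payment on this event. Neither depends on row $x$. If that row is $p$, the values are

$$v(x)=\frac{(1-\beta)\bar q(x)+\beta\sum_{y\ne x}p(y)a_y}{(1-\beta)+\beta\sum_{y\ne x}p(y)b_y},\qquad v(y)=a_y+(1-b_y)v(x).$$

Thus $v(x)$ is a weighted average of numbers in $[0,1]$, whose mean absolute deviation is at most $1/2$. Multiplying the weights by factors in $[1-\eta,1+\eta]$ moves the average by at most $\eta/(2-2\eta)\le\eta$. No $v(y)$ moves further, and there are $NM$ rows. ∎

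### Robust Certificates

The next definition covers discounted and undiscounted problems together.

**Definition 1.** Let $\beta\in[0,1]$ and $\delta\in(0,1]$, with $1-\beta\le\delta$. Let $r_i(k)$ be rewards with $|r_i(k)|\le\delta$, and define $\bar r$ as in (1.1). An *$\eta$-certificate* for $\phi$ is a function $\alpha$ of the augmented state such that

$$0\le\alpha\le1,\qquad \alpha\le\bar r+\beta\bar P_\eta\alpha.\tag{2.1}$$

In discounted problems we take $r=(1-\beta)q$ and $\delta=1-\beta$. Then $v^\eta(\phi)$ is an $\eta$-certificate.

**Lemma 1 (Warping).** Let $\alpha$ be an $\eta$-certificate and let $\rho\le\eta/3$. Let $g(t)=t+e(t)$, where $e:\mathbb R\to[-\rho,\rho]$ is $\rho$-Lipschitz. Then

$$g\circ\alpha\le\bar r+\beta\bar P(g\circ\alpha)+3\rho\delta.\tag{2.2}$$

*Proof.* Fix $x$ and let $Z=\alpha(y)$, where $y$ is drawn from row $x$ of $\bar P$. Let $\kappa$ be a median of $Z$, and put $D=E|Z-\kappa|$.

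The rows allowed in (1.4) are $\bar P_{xy}(1+\eta s(y))$, with $|s|\le1$ and $Es=0$. For these, $E[sZ]=E[s(Z-\kappa)]\ge-D$. Equality holds for $s=-\operatorname{sign}(Z-\kappa)$, with the value on $\{Z=\kappa\}$ chosen to make $Es=0$. Hence

$$\mu:=(\bar P_\eta\alpha)(x)=EZ-\eta D.\tag{2.3}$$

Since $|\mu-\kappa|\le2D$, we have $e(\mu)\le e(\kappa)+2\rho D\le Ee(Z)+3\rho D$. With (2.3), this gives $g(\mu)\le Eg(Z)$. Finally, $g$ is increasing and $0\le\mu\le1$, so

$$g(\alpha(x))\le g(\bar r(x)+\beta\mu)\le\bar r(x)+\beta\mu+e(\mu)+2\rho\delta\le\bar r(x)+\beta g(\mu)+3\rho\delta.\qquad∎$$

*Remark.* Formula (2.3) and the robust form of (1.6) also give

$$v^\eta\ge v-\tfrac12\eta\beta H(\sup v-\inf v).\tag{2.4}$$

Thus a strategy is robust whenever the span of its unnormalized values $Hv$ is moderate.

### Robust Strategies Can Be Made Small

For a suitable absolute constant $C$, put

$$M_0=\big(CN\log(2/\delta)/\eta\big)^{12N}.\tag{2.5}$$

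**Proposition 1 (Compression).** Let $\alpha$ be an $\eta$-certificate for $\phi$. There are a strategy $\phi'$ with at most $M_0$ memory states, and a function $w$ of its augmented state, such that

$$w\le\bar r(\phi')+\beta\bar P(\phi')w+\tfrac34\eta\delta.\tag{2.6}$$

Moreover, for every memory state $m$ of $\phi$, some convex combination of the vectors $w(\cdot,m')$ is at least $\alpha(\cdot,m)-\eta/4$.

The proof occupies Section 3.

**Theorem 2.** Every discounted POMDP has a strategy $\phi'$ with at most $(CN\log(2H)/\eta)^{12N}$ memory states such that

$$V(\pi,\phi')\ge V^\eta(\pi)-\eta\qquad\text{for all }\pi.$$

*Proof.* Choose countably many strategies whose vectors $v^\eta(\cdot,m)$ are dense in the set of all such vectors. Let $\phi$ be their disjoint union, and apply Proposition 1 to $\alpha=v^\eta(\phi)$. By (1.6), $v(\phi')\ge w-3\eta/4$. The last assertion of the proposition completes the proof. ∎

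### Consolidation of Results

Let $M(\varepsilon)$ be the least number of memory states of a strategy that is within $\varepsilon$ of $V^*$ at every $\pi$. Let $\eta(\varepsilon)$ be the largest $\eta\le\varepsilon$ for which $V^\eta\ge V^*-\varepsilon$ at every $\pi$. It exists because, by (2.3), $v^\eta$ is $H$-Lipschitz in $\eta$.

**Corollary 1.** For every discounted POMDP and $0<\varepsilon\le1/4$,

$$M(\varepsilon)\ge\frac{\varepsilon}{N\,\eta(2\varepsilon)},\qquad M(2\varepsilon)\le\Big(\frac{CN\log2H}{\eta(\varepsilon)}\Big)^{12N}.\tag{2.7}$$

*Proof.* Use Theorem 1 with $\eta=\varepsilon/(NM(\varepsilon))$, and Theorem 2 with $\eta=\eta(\varepsilon)$. ∎

## 3. THE COMPRESSED STRATEGY

Fix $\phi$ and $\alpha$ as in Proposition 1, and set

$$n=\Big\lceil\log_2\frac{32N}{\eta\delta}\Big\rceil,\quad\theta=2^{-n},\quad\gamma=\frac{\eta}{16n},\quad\lambda=\frac\gamma8,\quad\bar c=\frac{130Nn^2}{\eta},\quad R=\frac{32n\bar c}{\eta}.\tag{3.1}$$

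Then $n\ge6$ and $\theta\le\eta\delta/(32N)$. The numbers $2^{-1},\dots,2^{-n}$ will be called *scales*.

### The Warps

Define a partial sum of Takagi's function, and a corresponding correction of the identity, by

$$T(x)=\sum_{\text{scales }\sigma}\operatorname{dist}(x,\sigma\mathbb Z),\qquad f(x)=x-\gamma T(x).\tag{3.2}$$

The function $T$ is $n$-Lipschitz, and $0\le T\le1/2$.

Let $b(t)$ equal $1$ for $|t|\le1$ and $0$ for $|t|\ge2$, and be linear in between. An *array* $c$ has entries $c_{\sigma,h}\in[-\bar c,\bar c]$, indexed by the scales $\sigma\le1/(4R)$ and the integers $h$. Only finitely many entries may be nonzero. Put

$$e_c(t)=\sum_{\sigma,h}\sigma\,c_{\sigma,h}\,b\Big(\frac{t}{R\sigma}-h\Big),\qquad g_c(t)=f\big(t+e_c(t)\big),\qquad\Psi(c)=\sum_{\sigma,h}\big(\exp(\lambda|c_{\sigma,h}|)-1\big).\tag{3.3}$$

The integer translates of $b$ sum to $3$, and at almost every point only two have nonzero slope. Hence $e_c$ has Lipschitz constant at most $2n\bar c/R=\eta/16$, and $|e_c|\le3\bar c/(2R)\le\eta/16$. It follows that every $g_c$ satisfies the hypotheses of Lemma 1 with $\rho=\eta/7$.

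To a pair $(m,c)$, consisting of a memory state of $\phi$ and an array, we assign *positions* and *values*

$$x_i=\alpha(i,m)+e_c(\alpha(i,m)),\qquad W(i,m,c)=f(x_i)-\theta\Psi(c).\tag{3.4}$$

Call $c$ *live* if $\theta\Psi(c)<3$. The entries of a live array satisfy

$$|c_{\sigma,h}|\le\lambda^{-1}\ln(1+3\cdot2^n)\le n/\lambda\le\bar c-2N.\tag{3.5}$$

### Clusters

Fix $m$, and sort the internal states by $\alpha(i,m)$. Split the sorted list at a largest gap between consecutive values, and repeat on both parts until only singletons remain. Ties are broken by a fixed rule. The $2N-1$ sets so obtained, including the full set, are the *clusters* of $m$. They form a binary tree.

For a cluster $A$, let $\operatorname{diam}A$ be the diameter of its set of values. Let $\operatorname{gap}A$ be the gap at which its parent $A^+$ was split, with $\operatorname{gap}A=1$ for the root. Splitting gaps do not increase down the tree, so

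$$|\alpha(i,m)-\alpha(j,m)|\ge\operatorname{gap}A\quad(i\in A,\ j\notin A),\qquad\operatorname{diam}A^+\le N\operatorname{gap}A.\tag{3.6}$$

Let $d_A$ be the least power of two that is at least $\max(\theta,2\operatorname{diam}A)$. Let $\sigma_A$ be the greatest power of two that is at most $\operatorname{gap}A/(4R)$. Given an array $c$, put

$$x_A=\min_{i\in A}x_i,\qquad s_A=\operatorname{dist}(x_A,\sigma_A\mathbb Z).$$

If $\operatorname{gap}A=0$, take $\sigma_A=s_A=0$. The positions of all members of $A$ lie in $[x_A,x_A+d_A]$.

**Definition 2.** The pair $(m,c)$ is *aligned* if $s_A\le16nd_A$ for every cluster $A$. Its *label* is the vector $y$ with entries $y_i=\theta\lfloor x_i/\theta\rfloor$.

**Lemma 2 (Counting).** The labels of aligned pairs belong to a list $\mathcal L$ of at most $M_0$ vectors. This list depends only on $N,\eta,\delta$, and can be generated in time polynomial in $M_0$.

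The proof is given in the appendix.

### The Procedure to Align a Pair

**ALIGNMENT PROCEDURE.** Given $(m,c)$ with $c$ live, visit each cluster $A$ once, children before parents. At each visit write $x,s,d,\sigma$ for the current values of $x_A,s_A,d_A,\sigma_A$.

1. If $s\le16nd$, go to the next cluster.
2. Let $[u,u+\sigma]$ be the cell of $\sigma\mathbb Z$ that contains $x$. Let $x^-\in[u,u+d)$ and $x^+\in[u+\sigma-2d,u+\sigma-d)$ be congruent to $x$ modulo $d$.
3. Let $h$ be an integer nearest to $\min_{i\in A}\alpha(i,m)/(R\sigma)$.
4. Draw $\xi\in\{x^--x,\ x^+-x\}$, with probabilities such that $E\xi=-\tfrac14\gamma s\operatorname{sign}(c_{\sigma,h})$.
5. Add $\xi/\sigma$ to $c_{\sigma,h}$.

Step 2 is reached only if $\sigma\ge2s>32nd$, so $\sigma$ is a scale that occurs in the array. Step 4 is possible because $x-x^-$ and $x^+-x$ are both at least $s-2d\ge s/2$. Since $|\xi|\le\sigma$, (3.5) shows that all entries remain in $[-\bar c,\bar c]$.

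**Lemma 3 (Alignment).** The procedure ends in an aligned pair $(m,c')$, and for every $i$,

$$E\,W(i,m,c')\ge W(i,m,c)-2N\theta.\tag{3.7}$$

*Proof.* Consider a visit to $A$ that reaches Step 5. The function $b(t/(R\sigma)-h)$ equals $1$ at the values of $A$, because $\operatorname{diam}A\le R\sigma/2$. It vanishes at the values of all other states, by (3.6) and $\operatorname{gap}A\ge4R\sigma$. Thus Step 5 translates the positions in $A$ by $\xi$, and leaves the others fixed. The positions in $A$ lie in $[u,u+\sigma]$ both before and after the translation. Afterwards they are within $2d$ of an endpoint.

In particular, $A$ now satisfies the condition of Definition 2. It can subsequently be moved only by an ancestor $A'$, and then by a multiple of $d_{A'}$. Now $\sigma_A\le\operatorname{diam}A'\le d_{A'}$, so a nonzero $\sigma_A$ divides $d_{A'}$, and $s_A$ is unchanged. The same applies to clusters passed over in Step 1. Hence the final pair is aligned.

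*The change in $f$.* Fix $i\in A$, and divide the terms of $T(x_i)$ into three groups.

- Terms of scale at most $d$ are unchanged, since $\xi$ is a multiple of $d$.
- Each term of scale in $(d,\sigma]$ is at most $2d$ after the translation. The term of scale $\sigma$ was at least $s-d$ before it. The total change in this group is therefore at most $-s+3nd\le-13s/16$.
- Each term of scale greater than $\sigma$ is affine on $[u,u+\sigma]$, with slope $\pm1$. Its expected change is at most $|E\xi|$.

The expected change in $f(x_i)$ is consequently at least

$$\tfrac{13}{16}\gamma s-(1+\gamma n)|E\xi|\ \ge\ \tfrac{13}{16}\gamma s-\tfrac12\gamma s\ \ge\ 0.\tag{3.8}$$

*The change in $\Psi$.* Since $\xi$ takes only the values $x^--x$ and $x^+-x$,

$$E\xi^2=(x-x^-)(x^+-x)+(x^++x^--2x)E\xi\le s\sigma+\tfrac14\gamma s\sigma\le2s\sigma.$$

If $|c_{\sigma,h}|<1$, then $\Psi$ increases by at most $\exp(2\lambda)-1\le1$. Otherwise $|c_{\sigma,h}|$ changes by $\zeta=\operatorname{sign}(c_{\sigma,h})\,\xi/\sigma$, and

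$$E\exp(\lambda\zeta)\le1+\lambda E\zeta+\lambda^2E\zeta^2\le1-\frac{\lambda\gamma s}{4\sigma}+\frac{2\lambda^2s}{\sigma}=1.$$

In either case the expected increase in $\Psi$ is at most $1$. Summing this and (3.8) over fewer than $2N$ visits gives (3.7). ∎

### The Automaton

*Proof of Proposition 1.* The memory states of $\phi'$ are the labels of aligned pairs. By Lemma 2, there are at most $M_0$.

For each such label $y$, choose a *representative*: an aligned pair $(m_y,c_y)$ with label $y$, whose $\Psi$ is within $1$ of the infimum over all such pairs. Put $w(i,y)=W(i,m_y,c_y)$. Since $f$ is $2$-Lipschitz, every aligned pair $(m,c)$ with label $y$ satisfies $W(i,m,c)\le w(i,y)+3\theta$.

For live $c$, let $Y(m,c)$ be the random label produced by the alignment procedure. By Lemma 3,

$$E\,w(i,Y(m,c))\ge g_c(\alpha(i,m))-\theta\Psi(c)-(2N+3)\theta.\tag{3.9}$$

Here $(2N+3)\theta\le5\eta\delta/32$. Taking $c=0$, we obtain

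$$E\,w(i,Y(m,0))\ge\alpha(i,m)-\gamma/2-5\eta/32\ge\alpha(i,m)-\eta/4,\tag{3.10}$$

which is the last assertion of the proposition.

In memory state $y$, the strategy $\phi'$ draws $[k,m_1,\dots,m_L]$ from $\phi^{m_y}$ and applies $k$. On observing $\ell$, it moves to $Y(m_\ell,c_y)$ if $c_y$ is live, and to $Y(m_\ell,0)$ otherwise. The alignment uses fresh randomization. This rule depends only on $y$, and its random choices can be made in advance for every $\ell$. It is therefore a strategy in the sense of Section 1.

If $c_y$ is live, Lemma 1 gives

$$w(i,y)\le\bar r(i,m_y)+\beta\,E\big[g_{c_y}(\alpha(j,m_\ell))\big]-\theta\Psi(c_y)+\tfrac37\eta\delta,$$

where the expectation is over the action, the observation $\ell$ and the next internal state $j$. Replace $-\theta\Psi(c_y)$ by the larger quantity $-\beta\theta\Psi(c_y)$, and apply (3.9). Since $3/7+5/32<3/4$, we obtain (2.6).

If $c_y$ is not live, then $w(i,y)\le1+\eta/7-3<-3/2$. By (3.10), the right side of (2.6) is at least $-1-\eta/4$. So (2.6) holds in this case as well. ∎

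## 4. SYSTEMS WITH FEW SURPRISES

We now show that the passage of time alone cannot make a strategy fragile. The tool comes from the coin problem for branching programs, studied by Brody and Verbin [1].

An *ordered branching program* of width $\omega$ and length $\tau\ge2$ reads $x_1,\dots,x_\tau\in\{-1,1\}$ in order. It has $\omega$ states and a fixed initial state. At step $t$ it applies a map of the states determined by $t$ and $x_t$. Its output $F(x)\in\{0,1\}$ is a function of the final state. The Fourier bound of Chattopadhyay, Hatami, Reingold and Tal [3], at level one, states that for uniformly distributed $x$,

$$\sum_{t=1}^\tau\big|E[x_tF(x)]\big|\le(C\log\tau)^\omega.\tag{4.1}$$

**Lemma 4.** Let $P_t,Q_t$, for $t=1,\dots,\tau$, be $\omega\times\omega$ stochastic matrices with $|Q_t-P_t|\le\eta P_t$ entrywise. Then corresponding entries of $P_1\cdots P_\tau$ and $Q_1\cdots Q_\tau$ differ by at most $2\eta(C\log\tau)^\omega$.

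*Proof.* For $s\in[0,1]$, put $P_t^s=P_t+s(Q_t-P_t)$ and $D_t=(Q_t-P_t)/(2\eta)$. Since $|D_t|\le P_t/2\le P^s_t$, both $P^s_t+D_t$ and $P^s_t-D_t$ are stochastic.

Every stochastic matrix is a mixture of deterministic maps. An entry $F(x)$ of $\prod_t(P^s_t+x_tD_t)$ is therefore a mixture of outputs of ordered branching programs, and satisfies (4.1). The derivative in $s$ of the same entry of $\prod_tP_t^s$ equals $2\eta\sum_tE[x_tF(x)]$. Integrate over $s$. ∎

Consider a deterministic rule whose memory state is the observation history, starting from the empty history $m^0$. For each history, designate one observation as expected, and call any other a *surprise*. Given $\pi$, let

$$B=\sum_{t\ge0}\beta^t\Pr[\text{a surprise occurs at step }t].\tag{4.2}$$

For unobserved systems $B=0$. If the most probable observation is always designated, then $B$ is at most the discounted sum of the conditional entropies of the observations, because $1-p\le-\ln p$.

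**Theorem 3.** For such a rule, with $\Lambda=C_N\log^{N+2}(2H/\eta)$,

$$\sum_i\pi_i\big(v(i,m^0)-v^\eta(i,m^0)\big)\le\eta\Lambda(1+B).$$

*Proof.* Put $\Delta=v-v^\eta$ and fix a history $m$. Follow the branch from $m$ on which no surprise occurs. Along it, define a time-varying chain on the internal states and two absorbing states, *win* and *lose*.

With probability $1-\beta$ the chain stops, and it then wins with probability $q_i(k)$. Otherwise it draws $(j,\ell)$ from $P_{ij}(\ell|k)$. If $\ell$ is expected, it moves to $j$. If $\ell$ is a surprise leading to history $m'$, it stops and wins with probability $v^\eta(j,m')$.

Let $\tilde v(i)$ be the probability of winning from $i$. If the first surprise occurs at step $t$ and leads to $(j,m')$, then

$$v(i,m)-\tilde v(i)=E\big[\beta^{t+1}\Delta(j,m')\big].$$

If the minimizing rows of (1.5) are used instead, the winning probability becomes $v^\eta(i,m)$. This changes each transition probability of the chain by a fraction at most $\eta$. Both chains stop within $\tau=\lceil H\ln(1/\eta)\rceil+1$ steps, except with probability at most $\eta$. Lemma 4, with $\omega=N+2$, therefore gives $\tilde v(i)-v^\eta(i,m)\le\eta\Lambda$. Hence

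$$\Delta(i,m)\le\eta\Lambda+E\big[\beta^{t+1}\Delta(j,m')\big].$$

Iterate over successive surprises, and average over $\pi$. ∎

**Corollary 2.** For $0<\varepsilon\le1$, the performance of such a rule at $\pi$ is attained to within $\varepsilon$ by a strategy with at most

$$C_N\Big(\frac{1+B}{\varepsilon}\Big)^{24N}(\log2H)^{12N(2N+5)}\tag{4.3}$$

memory states. In every unobserved system, $M(\varepsilon)$ is at most (4.3) with $B=0$.

*Proof.* We have $\Lambda\le C_N\eta^{-1/2}\log^{N+2}2H$. Thus $\eta\Lambda(1+B)+4\eta\le\varepsilon$ for

$$\eta=c_N\Big(\frac{\varepsilon}{(1+B)\log^{N+2}2H}\Big)^2.\tag{4.4}$$

Apply Theorems 2 and 3. In an unobserved system, Theorem 3 applies with $B=0$ to an optimal rule for each $\pi$. ∎

## 5. THE DESIGN ALGORITHMS

Section 3 starts from a certificate, which the designer does not know. We now work directly from the data, which are assumed rational and written in binary. As before, $r=(1-\beta)q$ and $\delta=1-\beta$.

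### The Procedure for General Systems

A set $\mathcal W\subset\mathbb R^N$ *supports* a vector $w$ if there are nonnegative numbers $p_k$ and $p_{k\ell w'}$, for $w'\in\mathcal W$, such that

$$\sum_kp_k=1,\qquad\sum_{w'}p_{k\ell w'}=p_k,\qquad w\le\eta\delta+\sum_kp_kr(k)+\beta\sum_{k,\ell,w'}p_{k\ell w'}P(\ell|k)w'.\tag{5.1}$$

These are the constraints of the linear program of [18], in the compact form of [19]. If $\mathcal W$ supports each of its members, the solutions of (5.1) define a strategy with memory set $\mathcal W$. By (1.6), its value in memory state $w$ is at least $w-\eta$.

Take $M_0$ to be an integer, and put

$$Q=NM_0,\qquad\rho=\frac{\eta}{4Q},\qquad\nu=1+\lfloor\log_2Q\rfloor,\qquad J=\Big\lceil\frac{4\nu Q}{\rho}\Big\rceil+1.$$

Let $U$ be the set of sums of $\nu$ terms $a2^{-t}$, where $a$ and $t$ are integers with $|a|\le J$ and $0\le t\le\log_2(\nu J/\theta)$. Then $\log|U|=O(\log^2M_0)$.

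**DELETION PROCEDURE.**

1. Set $\mathcal W=U^N$.
2. While some member of $\mathcal W$ is not supported by $\mathcal W$, delete it.
3. Return the strategy defined by (5.1).

**Theorem 4.** The procedure returns a strategy $\phi$ with $V(\pi,\phi)\ge V^\eta(\pi)-4\eta$ for all $\pi$. Its running time is polynomial in the length of the data and in

$$\exp\big(N^3\log^2(CN\log(2H)/\eta)\big).$$

*Proof.* At most $|U|^{2N}$ linear programs are solved, which gives the time bound. A subset of $U^N$ that supports its own members is never touched by Step 2. It suffices to exhibit a good such subset. We use a heavy-path encoding, in the spirit of the succinct trees of [10].

Let $\phi'$ be the strategy of Theorem 2, and put $\alpha=v^{\eta/Q}(\phi')$. By Theorem 1, $\alpha\ge v(\phi')-\eta$. Form the cluster tree of Section 3 on the set of *all* distinct entries of $\alpha$, of which there are at most $Q$.

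Call the root *light*. Of each two siblings, call one light, choosing it to have no more elements than the other. Each entry lies in at most $\nu$ light clusters. The *anchor* of a cluster is its unique element that lies in no light proper subcluster. For a light cluster $A$, let $o_A$ be its anchor minus the anchor of its parent. For the root, let $o_A$ be the anchor itself. Then $|o_A|\le Q\operatorname{gap}A$, and each entry is the sum of $o_A$ over the light clusters that contain it.

Round each $o_A$ to the nearest multiple of the greatest power of two not exceeding $\rho\operatorname{gap}A/(2\nu)$. The integer multiplier has absolute value at most $J$. Let $t+e(t)$ be the resulting sum for the entry $t$. Then $|e|\le\rho$. At most $2\nu$ light clusters contain exactly one of two entries $t,t'$, and each has gap at most $|t-t'|$. So $e$ is $\rho$-Lipschitz. Extend it to $\mathbb R$ with the same bounds.

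Lemma 1, with $\eta/Q$ in place of $\eta$, now gives (2.2). In each sum, discard the terms whose power of two is below $\theta/(\nu J)$. This changes the sum by at most $\theta$, and yields a function $w$ with values in $U$. Since $3\rho\delta+2\theta\le\eta\delta$, the vectors $w(\cdot,m)$ form a set that supports its own members. Also $w\ge\alpha-\eta$.

We have lost $\eta$ in each of Theorem 2, Theorem 1, the rounding, and (1.6). ∎

### The Procedure for Unobserved Systems

When $L=1$, the memory state evolves independently of the internal state. Design then reduces to a linear program on the shorter list $\mathcal L$.

For $y\in\mathcal L$, let $u_y$ be the vector with entries $f(y_i)$. For a starting label $y^0$, consider the following program in the variables $p(y,k,y')\ge0$ and $z_y$:

$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_yz_y\\ \text{subject to}\quad&\textstyle\sum_{k,y'}p(y,k,y')=\mathbf 1\{y=y^0\}+\beta\sum_{y',k}p(y',k,y),&&y\in\mathcal L,\\ &\textstyle z_y\ge\sum_{k,y'}p(y,k,y')\,\big[u_y-r(k)-\beta P(1|k)u_{y'}\big]_i,&&y\in\mathcal L,\ 1\le i\le N.\end{aligned}\tag{5.2}$$

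**Theorem 5.** Let $N$ be fixed. Given an unobserved system, a distribution $\pi$ and $\varepsilon\in(0,1]$, one can compute a probabilistic automaton whose performance is within $\varepsilon$ of $V^*(\pi)$. The time required is polynomial in $1/\varepsilon$, $\log H$ and the length of the data. The number of memory states obeys (4.3) with $B=0$.

*Proof.* Choose $\eta$ as in (4.4), with $B=0$. A feasible point of (5.2) defines a strategy, which in state $y$ chooses $(k,y')$ with probability proportional to $p(y,k,y')$. Where these weights all vanish, the choice is arbitrary. The equality constraints say that $p$ gives the discounted frequencies of these choices, starting from $y^0$.

Now $u_{y^0}(i)-v(i,y^0)$ is the expected discounted sum of the residuals $u-\bar r-\beta\bar Pu$. Bounding each residual by its maximum over internal states gives

$$v(\cdot,y^0)\ge u_{y^0}-\sum_yz_y.\tag{5.3}$$

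For the strategy of Theorem 2, write $F_y=\theta\Psi(c_y)$. Then $w(\cdot,y)$ is within $2\theta$ of $u_y-F_y$. By (2.6),

$$u-F\le\bar r+\beta\bar P(u-F)+\eta\delta.$$

Its discounted frequencies, from any of its memory states $y^0$, are therefore feasible with

$$z_y=\sum_{k,y'}p(y,k,y')(F_y-\beta F_{y'}+\eta\delta).$$

These numbers sum to $F_{y^0}+\eta$. By (5.3), an optimal solution yields values at least $w(\cdot,y^0)-2\theta-\eta$.

Solve (5.2) for every $y^0\in\mathcal L$, evaluate each resulting strategy by (1.2), and retain the best at $\pi$. Its performance is at least $V^\eta(\pi)-2\eta$, which is at least $V^*(\pi)-\varepsilon$ by Theorem 3 and (4.4). ∎

## 6. THE UNDISCOUNTED CASE

For the long-run average reward, or *gain*, the horizon is replaced by the span of a relative value function.

**Theorem 6.** Let $G\in[0,1]$ and $S\ge1$. Suppose that some strategy, possibly with infinite memory, admits a function $u$ such that

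$$0\le u\le S,\qquad G+u\le\bar q+\bar P_\eta u.\tag{6.1}$$

Then a strategy with at most $(CN\log(2S)/\eta)^{12N}$ memory states has gain at least $G-\eta$ from every augmented state.

*Proof.* Apply Proposition 1 with $\beta=1$, $\delta=1/S$, $r=(q-G)/S$ and $\alpha=u/S$. Then (2.6) becomes

$$G-\tfrac34\eta+Sw\le\bar q(\phi')+\bar P(\phi')Sw.$$

Sum this inequality along the finite augmented chain, and divide by the elapsed time. ∎

No assumption is made about recurrent classes. Condition (6.1) is the robust form of the lower bound on gain used in [18].

It is also necessary, in the sense of Theorem 1. Suppose that an $M$-state strategy has gain greater than $G+NM\eta$ from every augmented state. For $\beta$ near $1$, Theorem 1 gives $v^\eta\ge G$. Then $u=Hv^\eta$ satisfies (6.1) with $S=H$.

## 7. EXAMPLES

### Randomization Is Necessary

An unobserved system has states *waiting*, *ready*, *good* and *bad*, and starts in *waiting*. The last two states are absorbing. The reward is $1$ in *good* and $0$ elsewhere. Decision "wait" moves *waiting* to *ready* with probability $100/H$, where $H\ge100$, and otherwise does nothing. Decision "commit" moves *ready* to *good*, and *waiting* to *bad*.

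Waiting $\lceil H/20\rceil$ steps and then committing shows that $V^{1/10}\ge0.9$. Theorem 2 thus gives performance $0.8$ with polylogarithmic memory. A deterministic $M$-state strategy either commits within $M$ steps or never does, so its performance is at most $100M/H$.

### A Logarithmic Factor Is Necessary

An unobserved system has states $a$, $b$, *idle*, *good* and *bad*, with the last two as above. It starts, and *restarts*, uniformly on $\{a,b\}$. Let $H=8^j$.

Under "wait", state $a$ persists with probability $1/2$ and state $b$ with probability $1/8$; otherwise they become *idle*, which persists. Under "cut", $a$ moves to *good* with probability $2^{-j}$ and otherwise restarts, $b$ moves to *bad*, and *idle* restarts.

Repeat the cycle of $j$ waits followed by one cut. Under any perturbation with $\eta=1/10$, each cycle wins with probability at least $0.4(0.225)^j$ and loses with probability at most $(0.1375)^j$. Discounting costs at most $(j+1)8^{-j}$ per cycle. Hence $V^{1/10}\to1$ as $j\to\infty$.

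Now take any $M$-state strategy, and condition on its memory state at a restart. Let $\Gamma(z)=Ez^t$, where $t$ is the number of waits before the next cut. Decompose each memory path into a simple path and one closed walk at each of its vertices. For $z\le1/2$, the closed walks at a vertex have total weight at most $2$. Therefore

$$\Gamma(\beta/2)\le2^M4^M\,\Gamma(\beta/8).$$

In each cycle, the discounted probability of winning is thus at most $2^{-j}8^M$ times that of losing. The performance is at most $2^{-j}8^M$, and performance $1/2$ requires $M\ge(\log_2H-3)/9$.

### The Robust Benchmark Cannot Be Replaced by the Optimum

There are two internal states, which are equally likely and never change. Each observation names the true state with probability $1/2+s$, where $s=\sqrt{10/H}\le1/8$. A correct guess earns $1$. By Hoeffding's inequality, majority voting gives $V^*\ge0.9$.

A perturbation with $\eta=4s$ can make the observations useless, so $V^{4s}\le1/2$. By Theorem 1, performance $3/4$ requires $M\ge1/(32s)=\Omega(\sqrt H)$. This is the phenomenon of [7]. Since $B\le H$, it also shows that a positive power of $B$ must appear in (4.3).

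### The Exponent Must Be Linear in $N$

Let $X$ be a set of at least $c_N\eta^{-(N-1)/2}$ state distributions, at mutual Euclidean distance at least $8\sqrt\eta$. Index both decisions and observations by $X$. With $e_j$ the $j$-th unit vector, put

$$\beta=\tfrac12,\qquad P_{ij}(\ell|k)=\ell_j/|X|,\qquad q_j(k)=1-\tfrac12\|k-e_j\|^2.$$

By (2.4), $V^\eta\ge V^*-\eta/2$.

After observation $\ell$, a memory state whose mean decision is $\bar k$ loses at least $\frac12\|\bar k-\ell\|^2$. If $M\le|X|/2$, at least half of the observations are at distance at least $4\sqrt\eta$ from every such $\bar k$. The expected loss is then at least $4\eta$ at each step after the first. The performance is at most $V^*-2\eta<V^\eta-\eta$. Thus the guarantee of Theorem 2 can require $c_N\eta^{-(N-1)/2}$ memory states.

## 8. CONCLUDING REMARKS

Platzman's explanation of his algorithm is correct under a condition that is, by (2.7), essentially necessary. A small randomized strategy can match a large one whenever the large one does not depend on many significant digits of the transition probabilities. The horizon enters only through its logarithm. For unobserved systems the condition holds automatically, and with $N$ fixed the design problem can be approximated in polynomial time even when the discount factor is written in binary.

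Some gaps remain. We have not optimized the constant $12$, and the exponent of $\log H$ in (4.3) may be reducible from $O(N^2)$ to $O(N)$. The bounds describe growth rates, and the procedures are not proposed for direct numerical use. For general systems, the automaton returned by Theorem 4 has quasi-polynomial size, although Theorem 2 shows that one of polynomial size exists. We do not know whether the smaller one can always be found in time polynomial in $\log H$ and $1/\eta$.

## APPENDIX

### Proof of Lemma 2

Given an aligned pair, put $y_A=d_A\lfloor x_A/d_A\rfloor$ and $\sigma'_A=\max(\sigma_A,d_A)$ for each cluster $A$. For a singleton, $d_A=\theta$, so $y_A$ is the corresponding entry of the label. It suffices to enumerate the possible trees together with the numbers $d_A,\sigma'_A,y_A$.

There are at most $(2N)^N$ binary trees on $N$ labelled leaves. Each of $d_A$ and $\sigma'_A$ is a power of two in $[\theta,2]$, and so has at most $n+2$ possible values. Fix these data, and choose the $y_A$ from the root downward.

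At the root, $y_A\in[-2,2]$ and $\sigma'_A\ge1/(8R)$. For any other cluster, $y_{A^+}\le y_A\le y_{A^+}+2d_{A^+}$. By (3.6),

$$d_{A^+}\le\max(\theta,\,4N\operatorname{gap}A)\le32NR\,\sigma'_A.\tag{A.1}$$

In both cases, $y_A$ lies in a known interval of length at most $64NR\sigma'_A$.

Further, $y_A$ is a multiple of $d_A$, and alignment gives $\operatorname{dist}(y_A,\sigma'_A\mathbb Z)\le17nd_A$. Thus $y_A$ has at most $34n+1$ possible residues modulo $\sigma'_A$. Each residue occurs at most $64NR+1$ times in the interval. Since $NR=4160N^2n^3/\eta^2$, the enumeration produces at most

$$(2N)^N\big[(n+2)^2(34n+1)(64NR+1)\big]^{2N}\le\big(CN^{5/2}n^6\eta^{-2}\big)^{2N}\tag{A.2}$$

labels. Finally, $n\le C\sqrt{N/\eta}\,\log(2/\delta)$, so (A.2) is at most $M_0$ when the constant in (2.5) is large enough. The enumeration uses only $N$, $\eta$ and $\delta$. ∎
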